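# Least Squares on Agreements: A Short Proof of the SLiMFast Guarantee without Ground Truth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of estimating the accuracy of data sources when no true values are known. Joglekar, Rekatsinas, Garcia-Molina, Parameswaran and Ré showed that if accuracies are a logistic function of source features, the estimation error is controlled by the ratio of features to observations. We give a short, self-contained proof of their theorem. A single least-squares estimator handles sparse and dense instances alike, and its analysis consists of a vertex count, one exponential moment, and the Cauchy–Schwarz inequality. The resulting bound is stronger than the original: it covers both directions of the KL divergence and depends only logarithmically on the accuracy margin.

## 1. INTRODUCTION

Data fusion resolves conflicts between sources by estimating how often each source is right. Without ground truth, the only evidence is whether sources agree.

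**Example 1.** *Two independent sources with accuracies $0.9$ and $0.8$ answer a true/false question. Score $+1$ if they agree and $-1$ otherwise. Whatever the true answer is, the expected score is $(2\cdot 0.9-1)(2\cdot 0.8-1)=0.48$.*

In sparse data most pairs of sources never meet, so these expectations cannot be estimated one at a time. The main theorem of the SLiMFast paper [8, Theorem 3] shows that source features overcome this obstacle. Consider sources $S$, objects $O$, features $K$, observation probability $p$, and accuracies at distance at least $\delta/2$ from both $1/2$ and $1$. The theorem gives estimates $A_s$ of the true accuracies $A_s^*$ with

$$\frac{1}{|S|}\sum_{s\in S}D_{KL}(A_s\|A_s^*)\le O\left(\frac{\log|O|}{|S|\delta}+\sqrt{\frac{|K|}{|O||S|p}\,\frac{\log^2(|O||S|)}{\delta}}\right).\tag{1}$$

**The Need for a Direct Argument.** The proof in [8, Appendix B.3], the only one we know of, uses two estimators. On dense instances it treats majority votes as ground truth and applies a Rademacher complexity bound. On sparse instances it estimates $\sum_s(2A_s^*-1)$ and divides by that estimate to build surrogate labels. It then tracks the resulting errors through three loss functions and applies Rademacher complexity again. Most of the work goes into controlling the division.

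*Our Approach.* We fit the agreement scores directly, so there is nothing to divide by. Two observations make this easy to analyze.

(1) Group the sources into blocks of size about $1/p$. Two blocks together then hold about two observations per object, at every density. This removes the case distinction.

(2) The KL error of a source is bounded by the error in $(2A_s^*-1)^2$, up to a factor $\log(2/\delta)$. These squares form the diagonal of the rank-one matrix being fitted, and Cauchy–Schwarz recovers the diagonal from the other entries.

*Summary of Contributions.* We prove a strengthening of (1) from elementary inequalities alone. Section 2 fixes the model, Section 3 defines the estimator, and Section 4 states the guarantee. Section 5 discusses earlier work. The complete proof is in Appendix B.

## 2. PRELIMINARIES

Write $m=|S|$, $n=|O|$ and $k=|K|$. Each object has a fixed, unknown binary value, and each source $s$ has a known feature vector $F_s\in\mathbb R^k$. We work under the conditions of [8, Section 4.2.2]:

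- Each accuracy $A_s^*$ lies in $[1/2+\delta/2,\,1-\delta/2]$, where $0<\delta\le 1/2$.
- Independently for each pair $(s,o)$, source $s$ reports on object $o$ with probability $p\ge 2/m$. Given that it reports, it is correct with probability $A_s^*$.
- The features predict the accuracies: $A_s^*=\mathrm{logistic}(w^*\cdot F_s)$ for some $w^*\in\mathbb R^k$.

Binary values, independence and the exact logistic form are the model used in the proof in [8]. We assume no bound on the norms of $w^*$ or $F_s$. Deleting linearly dependent features preserves the model and only lowers $k$, so we assume that the vectors $F_s$ span $\mathbb R^k$. Note that $k\ge1$ and $m\ge2$.

Logarithms are natural, and $D_{KL}(a\|a')$ is the divergence between Bernoulli distributions with means $a$ and $a'$. We rescale accuracies as

$$\theta_s=2A_s^*-1,\qquad u_s(w)=2\,\mathrm{logistic}(w\cdot F_s)-1=\tanh(w\cdot F_s/2).$$

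Thus $\theta=u(w^*)\in[0,1-\delta]^S$. When distinct sources $s,t$ report on the same object, their *score* $Y$ is $+1$ if they agree and $-1$ otherwise. It is the product of two independent signs that indicate correctness, so

$$E[Y]=\theta_s\theta_t.\tag{2}$$

## 3. THE LEAST-SQUARES ESTIMATOR

*Trials.* Let $b=\lfloor 1/p\rfloor$. Fix a partition of $S$ into $r=\lceil m/b\rceil$ blocks $B_1,\dots,B_r$, each of size at most $b$. Since $1/(2p)\le b\le m/2$ and $b\ge1$,

$$2\le r\le\min(m,\,3mp).\tag{3}$$

A *trial* is a triple $\tau=(o,i,j)$ with $o\in O$ and $1\le i<j\le r$. If exactly two sources $s,t$ of $B_i\cup B_j$ report on $o$, and their score is $Y$, the loss of a vector $u\in[0,1]^S$ on this trial is

$$\ell_\tau(u)=(Y-u_su_t)^2.$$

Otherwise $\ell_\tau(u)=0$. The total loss is $L(u)=\sum_\tau\ell_\tau(u)$.

*Candidates.* Take the grid of $nm+1$ equally spaced points from $0$ to $1-\delta$. Choose $k$ sources with linearly independent feature vectors, and prescribe a grid value of $u_s(w)$ for each. This gives $k$ linear equations that determine $w$. Let $\mathcal C$ be the set of all vectors $u(w)$ that arise this way and lie in $[0,1-\delta]^S$. This set does not depend on the observations, and

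$$|\mathcal C|\le\big(m(nm+1)\big)^k\le(nm)^{3k}.\tag{4}$$

*Output.* Choose $\hat u\in\mathcal C$ minimizing $L$, and return $A_s=(1+\hat u_s)/2$.

## 4. SOURCE ACCURACIES WITH GUARANTEES

### 4.1 Overview of the Argument

The proof has three steps. First, some candidate is very close to $\theta$, so $L(\hat u)$ barely exceeds $L(\theta)$. Second, a candidate with such a small loss is unlikely to have inaccurate products $u_su_t$. Third, accurate products force a small KL error. Only the second step involves probability.

### 4.2 Guarantees without Ground Truth

**Theorem 1.** *Assume the conditions of Section 2 and let $\eta\in(0,1)$. With probability at least $1-\eta$, the estimator of Section 3 satisfies*

$$\frac1m\sum_{s\in S}\Big(D_{KL}(A_s\|A_s^*)+D_{KL}(A_s^*\|A_s)\Big)\le\log\frac2\delta\cdot\left(\frac2m+80\sqrt{\frac{4k\log(nm)+\log(1/\eta)}{nmp}}\right).$$

**Corollary 2** ([8, Theorem 3]). *Under the same conditions, (1) holds with probability at least $1-\eta$, for any fixed $\eta$ and also for $\eta=1/(nm)$.*

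Theorem 1 replaces the factors $1/\delta$ and $1/\sqrt\delta$ in (1) by $\log(2/\delta)$, and removes $\log|O|$ from the first term. It bounds both the divergence in (1) and its reverse, which is the excess log-loss analyzed in [8].

*Discussion.* Like the theorem in [8], this is a statistical guarantee with no claim about running time. Our estimator examines $(nm)^{O(k)}$ candidates, which is polynomial only for fixed $k$, whereas the procedure in [8, Appendix B.3] ends with a logistic fit. Both procedures use $p$ and $\delta$, and neither is the EM algorithm.

## 5. RELATED WORK

The argument draws on three lines of work.

**Accuracies from agreements.** The observation model is the one-coin case of the Dawid–Skene model [4]. Identity (2) underlies many estimators [2, 3, 9] and is also used in [8]. The closest estimator to ours is that of Ma et al. [9], who minimize $\sum(Y-u_su_t)^2$ over all pairs of reports on a common object. Our loss is a blocked version of theirs, and the two coincide when $p=1$. The analyses in [2, 3, 9] have one free parameter per source and do not give a bound in terms of the number of features.

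**Exponential moments.** Analyzing least squares by an exponential moment and a union bound over a finite class is standard; see Barron [1]. Splitting a dependent sum into independent classes goes back to Hoeffding [6], and we use it in the form based on Hölder's inequality, as in Janson [7]. The set $\mathcal C$ comes from the classical device of representing cells of a hyperplane arrangement by their vertices.

**Rank-one recovery.** The quantity $\|u-\theta\|\,\|u+\theta\|$ in our last step is the error measure used by Eldar and Mendelson [5] for phase retrieval.

Our contribution is to combine these ideas through the two observations of Section 1. The proof does not invoke any theorem from these papers.

## 6. CONCLUSION

We proved the SLiMFast guarantee without ground truth by fitting pairwise agreements with least squares. The proof needs no majority vote, surrogate labels or Rademacher bounds, and it improves the dependence on the accuracy margin. A natural next question is whether an equally short argument works for an estimator that runs in time polynomial in the number of features.

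# APPENDIX

## A. ELEMENTARY TOOLS

Besides the Markov and Cauchy–Schwarz inequalities, we use three textbook facts.

- A nonempty bounded polyhedron in $\mathbb R^k$ has a vertex, that is, a point where $k$ linearly independent constraints are tight.
- For $|x|\le1$, we have $e^x\le1+x+x^2$.
- (Hölder) For nonnegative random variables $W_1,\dots,W_r$, we have $E\prod_cW_c^{1/r}\le\prod_c(EW_c)^{1/r}$.

## B. PROOFS

### B.1 Proof of Theorem 1

For $u\in[0,1]^S$, put

$$g_{st}=u_su_t-\theta_s\theta_t,\qquad\Delta(u)=\sum_{\{s,t\}}g_{st}^2,\qquad Z_\tau=\ell_\tau(u)-\ell_\tau(\theta),$$

where $\{s,t\}$ ranges over unordered pairs of distinct sources. If the sources reporting in trial $\tau$ are exactly $s$ and $t$, then

$$Z_\tau=g_{st}\,(u_su_t+\theta_s\theta_t-2Y),\qquad\text{so}\qquad|Z_\tau|\le4|g_{st}|\le4.\tag{5}$$

If the trial does not have exactly two reports, then $Z_\tau=0$.

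**Step 1: The minimum loss is small.** For each $s$, choose consecutive grid points $\alpha_s\le\theta_s\le\beta_s$. The constraints $\alpha_s\le u_s(w)\le\beta_s$ confine each $w\cdot F_s$ to a closed bounded interval. They therefore define a bounded polyhedron, which contains $w^*$. Any vertex of it gives a candidate $\tilde u\in\mathcal C$ with $|\tilde u_s-\theta_s|\le1/(nm)$ for all $s$.

For this candidate $|g_{st}|\le2/(nm)$. There are at most $nr^2/2$ trials, so (5) and $r\le m$ give

$$L(\hat u)-L(\theta)\le L(\tilde u)-L(\theta)\le\frac{nr^2}{2}\cdot\frac{8}{nm}\le4r.\tag{6}$$

**Step 2: Small loss gives accurate products.** Fix $u\in\mathcal C$ and a trial $\tau=(o,i,j)$. A given pair $\{s,t\}\subseteq B_i\cup B_j$ is exactly the set of sources reporting in $\tau$ with probability at least

$$p^2(1-p)^{2b-2}\ge p^2(1-1/b)^{2(b-1)}\ge p^2/e^2\ge p^2/8,$$

where $0^0=1$. Conditionally on this event, (2) and (5) show that $Z_\tau$ has mean $g_{st}^2$ and that $Z_\tau^2\le16g_{st}^2$. The conditional mean of $e^{-Z_\tau/32}$ is then at most

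$$1-\frac{g_{st}^2}{32}+\frac{16g_{st}^2}{32^2}=1-\frac{g_{st}^2}{64}.$$

These events are disjoint, and $Z_\tau=0$ outside them. Using $1-x\le e^{-x}$, we get

$$E\,e^{-Z_\tau/32}\le\exp\Big(-\frac{p^2}{512}\sum_{\{s,t\}\subseteq B_i\cup B_j}g_{st}^2\Big).$$

Split the trials into $r$ classes according to $i+j \bmod r$. Within a class, two trials on the same object share no block, so the trials of a class are mutually independent. Apply Hölder's inequality with $W_c$ equal to the product of $e^{-Z_\tau/32}$ over class $c$. Since every pair of sources lies in some $B_i\cup B_j$,

$$E\exp\Big(-\frac{L(u)-L(\theta)}{32r}\Big)\le\prod_\tau\big(E\,e^{-Z_\tau/32}\big)^{1/r}\le\exp\Big(-\frac{np^2\Delta(u)}{512\,r}\Big).$$

By Markov's inequality and a union bound, with probability at least $1-\eta$ every $u\in\mathcal C$ satisfies

$$\frac{np^2\Delta(u)}{512\,r}\le\frac{L(u)-L(\theta)}{32r}+\log\frac{|\mathcal C|}{\eta}.$$

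For $u=\hat u$, (4) and (6) bound the right side by $\frac18+3k\log(nm)+\log(1/\eta)$, which is at most $\Lambda:=4k\log(nm)+\log(1/\eta)$. As $r\le3mp$,

$$\Delta(\hat u)\le1536\,m^2\,\frac{\Lambda}{nmp}.\tag{7}$$

**Step 3: Accurate products give small KL error.** Now let $u=\hat u$ and $H=\sum_s|u_s^2-\theta_s^2|=\sum_s|g_{ss}|$. By Cauchy–Schwarz,

$$\begin{aligned}
H^2\le\|u-\theta\|^2\|u+\theta\|^2&=(\|u\|^2+\|\theta\|^2)^2-4\langle u,\theta\rangle^2\\
&\le2\big(\|u\|^4+\|\theta\|^4-2\langle u,\theta\rangle^2\big)\\
&=2\sum_{s\in S}\sum_{t\in S}g_{st}^2\;\le\;4\Delta(u)+2H.
\end{aligned}$$

The last inequality uses $g_{ss}^2\le|g_{ss}|$. Solving this quadratic inequality and inserting (7) gives

$$\frac Hm\le\frac{2+2\sqrt{\Delta(u)}}{m}\le\frac2m+80\sqrt{\frac{\Lambda}{nmp}}.\tag{8}$$

Finally, let $\varphi(x)=\frac12\log\frac{1+x}{1-x}$. On $[0,1-\delta]$ this function is convex, with $\varphi(0)=0$ and $\varphi(1-\delta)\le(1-\delta)\log(2/\delta)$. Hence $0\le\varphi(x)\le x\log(2/\delta)$ there, and

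$$\begin{aligned}
D_{KL}(A_s\|A_s^*)+D_{KL}(A_s^*\|A_s)&=(u_s-\theta_s)\big(\varphi(u_s)-\varphi(\theta_s)\big)\\
&\le|u_s-\theta_s|\,\big(\varphi(u_s)+\varphi(\theta_s)\big)\\
&\le\log(2/\delta)\,|u_s^2-\theta_s^2|.
\end{aligned}\tag{9}$$

Averaging over $s$ and applying (8) proves the theorem. ∎

### B.2 Proof of Corollary 2

For the stated values of $\eta$ we have $\Lambda=O(k\log^2(nm))$. Since $\log(2/\delta)\le\sqrt{2/\delta}$, the second term of Theorem 1 is at most a constant times the second term of (1). If $n\ge2$, then $\log(2/\delta)\le1/\delta$ gives the same comparison for the first terms. If $n=1$, then $1/m\le(nmp)^{-1/2}$, so the first term of Theorem 1 is absorbed by its second term. ∎

## C. MORE THAN TWO VALUES

This extension is not needed for Corollary 2. Suppose objects take $M\ge2$ values and an incorrect report is uniform over the wrong values. Following [9], keep the same candidate weights $w$, rescale an accuracy $A$ as $u=(MA-1)/(M-1)$, and score a disagreement as $Y=-1/(M-1)$. Two sources then agree with probability $1/M+(1-1/M)\theta_s\theta_t$, so (2) still holds.

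Let $x=2A-1$ be the binary rescaling. For accuracies $A,A'\in[1/2,1]$ we have

$$0\le x\le u\le1,\qquad|u-u'|\le|x-x'|\le2|u-u'|.$$

The proof through (8) is therefore unchanged. Inequality (9) applies to $x$, and $|x^2-x'^2|\le2|u^2-u'^2|$. Theorem 1 thus holds for every $M$ with its right side doubled.
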